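# The Least Load Variance of Age-Based Client Selection Under a Bandwidth Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), bandwidth allows only about $m$ of $n$ clients to report in a round. Javani and Wang let each client decide from its own Age of Information (AoI). They showed that the interval $X$ between selections, whose mean is $\tau=n/m$, can have variance at most $1/4$. Their analysis is in steady state. From their initial condition, in which all ages are zero, their optimal policy selects on average at least half of the clients in a single round. This paper determines how small $\operatorname{Var}[X]$ can be when such surges are excluded. For every budget $B\ge m$ on the expected number of clients per round, we find exactly optimal selection probabilities. For $B=m$ the least variance is $(1-2/e)\tau^2+O(\tau)$, so the gain over random selection tends to $e/(e-2)\approx3.78$. If the load must equal $m$ only after a warm-up of $T=N\tau$ rounds, the least variance is asymptotic to $\tau^2\ln N/(\pi^2N)$ whenever $N$ and this quantity both diverge. Finally, the budget also matters in steady state. On a quadratic problem, the policies that meet $B=m$ are exactly those for which FedAvg is never less accurate than under independent random selection.

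## I. Introduction

Federated learning [1] trains a shared model on data that stay with the clients. The uplink carries only a limited number of updates per round, so a selection policy must decide who reports. A good policy treats each client regularly and keeps each round within the available bandwidth.

Javani and Wang [2], [3] measure regularity by the variance of the load metric $X$, the number of rounds between two selections of a client. In their decentralized Markov policy, a client of age $a$ reports with probability $p_a$. They prove that the least variance is $c(1-c)$, where $c$ is the fractional part of $\tau=n/m$. Random selection has variance $\tau(\tau-1)$.

The formulation in [2] starts all ages at zero and asks that each client be selected with probability $m/n$ in every round. The solution meets this requirement only in steady state. From zero ages, the only Markov policy that meets it in every round is random selection. The minimum-variance policy, in contrast, sends all $n$ clients to the server within two consecutive rounds. The same surge follows any event that resets all ages. We therefore ask how much of the variance reduction survives under two intermediate requirements:

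- **A bandwidth budget.** The expected number of selected clients never exceeds $B$.
- **A warm-up period.** The expected number equals $m$, exactly or approximately, from round $T$ on.

We make three contributions. First, we solve the budget problem exactly for all $B$ and all $m\le n/2$ (Theorem 1). The case $B=n$ is the optimum of [2]. At $B=m$, the lower bound rises from $c(1-c)$ to $(1-2/e)\tau^2+O(\tau)$. Second, we solve the warm-up problem asymptotically, with the sharp constant (Theorem 2). The cost of accuracy saturates: to first order, an exact load costs no more than a relative error of $(\tau/T)^2$. Third, we show that the peak load of a policy determines, within a factor of two, how much it can harm FedAvg on a quadratic problem, even when the ages start in steady state (Theorem 3).

## II. Related Work

Age has been used as a scheduling priority in FL [4], and cyclic or minimum-separation participation has been analyzed in [5], [6]. The closest works are [2], [3], which introduce the Markov policy and minimize $\operatorname{Var}[X]$ with no constraint on the transient load. Adding jitter to timers to break up synchronized traffic is a standard technique in networking [7].

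An age-based policy is a renewal process. Bondesson [8] used such processes as survey sampling designs, parametrized by their renewal sequences. Tillé, Qualité and Wilhelm [9] compare the spacing variances of several families. They observe that the joint inclusion probabilities oscillate more strongly as the spacings become more regular. Theorem 1 gives the exact trade-off between the spacing variance and the largest of these probabilities.

The constant $1/e$ comes from a known construction. Shearer's measure [10] on $\mathbb Z$ is a $d$-dependent binary process with no two ones within distance $d$. It exists exactly up to density $d^d/(d+1)^{d+1}$ [11], [12]. Costin and Lebowitz [13] prove the continuous analogue: a step-shaped pair correlation is realized by a renewal process exactly when the density times the step length is at most $1/e$. Our optimal policy for $B=m$ is this process with a fractional step, and the induction in Lemma 1(a) follows [11], [12]. These works prescribe the correlation function or the dependence range. We continue the construction past its threshold and prove that it is optimal among all renewal processes whose correlations obey an upper bound.

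The approximate damping rate $2\pi^2\operatorname{Var}[X]/\tau^3$ of renewal oscillations is familiar from the theory of population waves [14]. Theorem 2 shows that no interval distribution does asymptotically better down to accuracy $(\tau/T)^2$. Below that accuracy, the remaining oscillation can be cancelled outright.

## III. System Model

### A. Problem Setting

**Age-based policies.** Let $\tau=n/m\ge2$ and $r=1/\tau$. A *policy* is a sequence $p_0,p_1,\ldots\in[0,1]$ shared by all clients. In each round, a client of age $a$ is selected with probability $p_a$, independently of the other clients. Its age then resets to zero, and otherwise increases by one. The chains of [2] are the policies that are constant from some age $m'$ on. We also allow $m'=\infty$.

The intervals between selections are independent copies of $X$, with
$$q_t=P(X>t)=\prod_{a<t}(1-p_a).$$
Every distribution on the positive integers arises in this way. We require $\mathbb E[X]=\tau$, so that $m$ clients per round are selected in the long run.

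**Load.** Start all ages at zero, as if every client had been selected in round $0$. Let $u_t$ be the probability that a given client is selected in round $t$, with $u_0=1$. The number of clients in round $t$ is binomial with mean $nu_t$, which we call the *load*. With $\varphi(z)=\mathbb E[z^X]$, $Q(z)=\sum_t q_tz^t$ and $U(z)=\sum_t u_tz^t$, we have
$$(1-z)Q(z)=1-\varphi(z)=\frac1{U(z)},\qquad \operatorname{Var}[X]=2Q'(1)+\tau-\tau^2. \tag{1}$$
For a budget $B\in[m,n]$, define
$$V(B)=\inf\{\operatorname{Var}[X]:\ \mathbb E[X]=\tau,\ \ nu_t\le B\text{ for all }t\ge1\}.$$

**Relation to the steady state.** If the initial ages are drawn independently from the stationary law $(rq_a)_{a\ge0}$, then $u_t$ is the probability that a selected client is selected again $t$ rounds later. The budget $B=m$ then says that no two selections of a client are positively correlated. The mean AoI in steady state is $Q'(1)/\tau$, so minimizing the variance also minimizes the mean AoI.

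### B. Client Selection Policy

Fix a rate $\beta\in(0,1]$ and a rest time $\delta\ge0$. Write $\delta=d+\vartheta$ with $d=\lfloor\delta\rfloor$, and let
$$\nu_\delta(z)=(1-\vartheta)z^{d+1}+\vartheta z^{d+2}.$$
The **paced policy** $(\beta,\delta)$ is defined by $q^*_t=0$ for $t<0$, $q^*_0=1$, and
$$q^*_t=\Big[q^*_{t-1}-\beta\big((1-\vartheta)q^*_{t-d-1}+\vartheta q^*_{t-d-2}\big)\Big]_+,\qquad t\ge1, \tag{2}$$
where $[x]_+=\max\{x,0\}$. Its maximum age $m'\le\infty$ is the last index with $q^*_{m'}>0$. Its selection probabilities are $p^*_a=1-q^*_{a+1}/q^*_a$, and its load metric is denoted by $X^*$.

Under this policy the clients first rest for time $\delta$. The load is then held at $n\beta$ through round $m'$, counting clients that return for a second or later time. Any client that reaches age $m'$ reports with certainty.

### C. Mathematical Analysis of the Least Load Variance

We begin with the budget problem. All theorems are proved in the Appendix.

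**Theorem 1.** *Let $B\in[m,n]$ and $\beta=B/n$.*

- *When $B>m$, there is a $\delta$ for which the paced policy $(\beta,\delta)$ has mean $\tau$. Any such policy has finite $m'$, meets the budget, and attains $V(B)$.*
- *When $B=m$, let $\delta^*$ be the largest $\delta$ for which $1-z+r\nu_\delta(z)$ has a positive zero. The paced policy $(r,\delta^*)$ attains $V(m)$. Moreover, $|\delta^*-\tau/e|<2$ and*
$$V(m)=\tau(\tau-1)-2\tau\delta^*=\Big(1-\frac2e\Big)\tau^2+O(\tau).$$

*In both cases the optimal probabilities $p_a^*$ are nondecreasing in the age.*

**Remark 1.** With $B=m$, the least mean AoI is $\tau-1-\delta^*=(1-1/e)\tau+O(1)$. Random selection gives $\tau-1$, and the unconstrained optimum gives $\tau/2+O(1)$.

**Remark 2.** Suppose that $\tau-2\ge3/(2\beta)$, which for large $\tau$ means roughly $B\ge3m/2$. Choose $\delta$ so that $\lceil\delta+\xi/\beta\rceil$ has mean $\tau$, where $\xi$ is uniform on $[0,1]$. Then $d\ge1/\beta$, and (2) gives exactly the law of this variable. Hence
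$$\Big|\sqrt{V(B)}-\frac{n}{\sqrt{12}\,B}\Big|\le\frac12 .$$
In particular, the bounded variance obtained in [2] requires a budget proportional to $n$.

We next allow any load during a warm-up. Let $V_T(\varepsilon)$ be the infimum of $\operatorname{Var}[X]$ over policies with mean $\tau$ that satisfy
$$|nu_t-m|\le\varepsilon m\quad\text{for all }t\ge T. \tag{3}$$
For $\varepsilon=0$, this is the equal-probability constraint of [2], imposed from round $T$ on.

**Theorem 2.** *Let $N=T/\tau$, and suppose that $N\to\infty$ and $\tau^2\ln N/N\to\infty$. Fix $\alpha\in(0,\infty]$ and set $\varepsilon=N^{-\alpha}$, with $\varepsilon=0$ for $\alpha=\infty$. Then*
$$V_T(\varepsilon)=(1+o(1))\,\frac{\min\{\alpha,2\}}{2\pi^2}\cdot\frac{\tau^2\ln N}{N}.$$
*The same formula holds if (3) is weakened to $nu_t\le(1+\varepsilon)m$ for all $t\ge T$.*

**Remark 3.** The optimal policy for $B=m$ already has load exactly $m$ after about $\tau/e$ rounds. Theorem 2 shows that longer warm-ups pay off slowly. For example, variance $\tau$ with an exact load needs about $\tau^2\ln\tau/\pi^2$ rounds.

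## IV. Convergence Analyses

The initial surge can be avoided by drawing the ages from the stationary law. We now show that the peak load still governs the learning error in that case.

### Assumptions and Definitions

**Assumption 1.** Client $i$ has loss $F_i(\theta)=\frac12\|\theta-\theta_i^*\|^2$, and $F=\frac1n\sum_iF_i$ has minimizer $\theta^*$. The local-global objective gap $\Gamma=F(\theta^*)$ is positive.

**Assumption 2.** The ages start in steady state, and $\theta^0$ is fixed. In round $t$, each client in the selected set $S$ takes $K$ gradient steps with a deterministic learning rate $\eta_t\in[0,1]$. As in [2], the server uses the weights $\omega_i=1/|S|$ and polls a uniformly random client if $S$ is empty. Such a poll does not change the ages.

**Definition 1.** Let $\mathcal E_T=\mathbb E[F(\theta^T)]-F(\theta^*)$. Let $\mathcal E^{\rm rnd}_T$ be the same error under independent random selection, $p_a\equiv r$, with the same learning rates. The *worst-case excess* $\mathcal R$ of a policy is the supremum of $\mathcal E_T-\mathcal E_T^{\rm rnd}$ over all $T$ and all learning rates. Finally, let
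$$\Phi(u)=m(u-r)I(u),\qquad I(u)=\int_0^1\!\!\int_0^1(1-rx-ry+ruxy)^{n-2}\,dx\,dy .$$

**Theorem 3.** *Under Assumptions 1 and 2, let $u_{\max}=\sup_{t\ge1}u_t$. Then*
$$\tfrac12\Gamma\,\Phi(u_{\max})\le\mathcal R\le\Gamma\,\Phi(u_{\max}).$$
*In particular, a policy is never worse than random selection if and only if it meets the budget $B=m$. For such a policy, and learning rates with $1-(1-\eta_t)^K=1/t$,*
$$\lim_{T\to\infty}\frac{\mathcal E_T}{\mathcal E_T^{\rm rnd}}=\frac{\operatorname{Var}[X]}{\tau(\tau-1)}+o(1).$$
*Here $o(1)$ refers to $m\to\infty$ with $\tau$ fixed, and is uniform over these policies.*

**Remark 4.** By Theorem 1, the best error ratio among policies that are never worse than random selection is $1-2\delta^*/(\tau-1)+o(1)$. This approaches $1-2/e$ for large $\tau$. Both errors decay as $1/T$, so the largest saving in rounds within this class approaches $2/e\approx73.6\%$.

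**Remark 5.** The proof shows that $m^2I(u)\to1$. For large $m$, a policy with peak load $B$ therefore has worst-case excess of order $(B/m-1)\Gamma/n$.

## V. Numerical Results

Table I evaluates Theorem 1 for the setting of [2], with $n=100$ and $m=15$. The entries are computed from (2) and the formula for $V(m)$.

**Table I.** Least load variance for $n=100$ and $m=15$.

| Policy | Peak load | $\delta$ | $m'$ | $\operatorname{Var}[X]$ |
|---|---|---|---|---|
| Random selection | 15 | – | – | 37.78 |
| Paced, $B=15$ | 15 | 1.96 | $\infty$ | 11.60 |
| Paced, $B=16$ | 16 | 2.85 | 10 | 4.36 |
| Paced, $B=20$ | 20 | 3.66 | 8 | 2.24 |
| Paced, $B=30$ | 30 | 4.52 | 7 | 1.02 |
| Optimum of [2], $B=100$ | 66.7 | 5.67 | 6 | 0.22 |

A small amount of spare bandwidth is valuable. A budget of 16 clients reduces the variance of random selection by a factor of more than eight. The resulting chain fits within the maximum age of 10 used in [2].

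## VI. Conclusions

We have found the least load variance of age-based selection under every bandwidth budget, and its sharp asymptotic value after a warm-up. Without spare bandwidth or a warm-up, age improves on random selection by a factor that tends to $e/(e-2)$. On quadratic losses, the same factor limits the speed-up of policies that never harm FedAvg. The lower bounds concern clients that share one time-invariant, age-only rule. They do not apply to schedules that use client identities, additional memory, or server coordination.

## Appendix

We identify a sequence with its generating function. Inequalities between generating functions are coefficientwise.

**Lemma 1.** *The paced policy $(\beta,\delta)$ has the following properties.*

*(a) $p_a^*$ is nondecreasing for $a\le m'$, so $q^*$ is log-concave.*

*(b) $u^*_t\le\beta$ for all $t\ge1$.*

*(c) If $m'=\infty$, then $Q^*=1/(1-z+\beta\nu_\delta)$ and $\mathbb E[X^*]=1/\beta$. If $m'<\infty$ and $\beta<1$, then $\mathbb E[X^*]>1/\beta$.*

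*(d) The mean and variance of $X^*$ are continuous in $(\beta,\delta)$.*

*Proof.* (a) By (2),
$$p^*_a=\min\Big\{1,\ \beta(1-\vartheta)\frac{q^*_{a-d}}{q^*_a}+\beta\vartheta\frac{q^*_{a-d-1}}{q^*_a}\Big\}. \tag{4}$$
The ratio $q^*_{a-j}/q^*_a$ is zero for $a<j$ and equals $\prod_{i=a-j}^{a-1}(1-p_i^*)^{-1}$ otherwise. If $p^*_0\le\dots\le p^*_a<1$, this ratio does not decrease from $a$ to $a+1$. The claim follows by induction.

(d) Each $q^*_t$ is continuous in $(\beta,\delta)$. By (4), $p^*_a\ge\beta$ for $a\ge d+1$, so $q_t^*\le(1-\beta)^{t-d-1}$ for $t>d+1$. Dominated convergence applies.

(b) Equation (2) gives $\varphi^*\le\beta\nu_\delta Q^*$. By (1),
$$U^*-1=\varphi^*U^*\le\beta\nu_\delta Q^*U^*=\frac{\beta\nu_\delta}{1-z}.$$
Every coefficient on the right is at most $\beta$.

(c) Summing the coefficients in $\varphi^*\le\beta\nu_\delta Q^*$ gives $1\le\beta\,\mathbb E[X^*]$. Equality holds if and only if $Q^*\cdot(1-z+\beta\nu_\delta)=1$. This identity holds when $m'=\infty$, because (2) is then never truncated. It fails when $m'<\infty$ and $\beta<1$, because both factors are polynomials and the second is nonconstant. ∎

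**Lemma 2.** *Suppose that the paced policy $(\beta,\delta)$ has mean $\tau$ and $m'<\infty$. Every policy with mean $\tau$ and $u_t\le\beta$ for $1\le t\le m'$ satisfies $\operatorname{Var}[X]\ge\operatorname{Var}[X^*]$.*

*Proof.* We may assume that $\operatorname{Var}[X]<\infty$. Let
$$\Delta_t=\sum_{k=0}^t(q_k-q_k^*),\qquad E_t=\sum_{k=0}^t\Delta_k .$$
For $t\ge m'$ we have $\Delta_t=\sum_{k\le t}q_k-\tau\le0$. Since the means agree, (1) gives
$$\operatorname{Var}[X]-\operatorname{Var}[X^*]=2\sum_kk(q_k-q^*_k)=-2\sum_{t\ge0}\Delta_t\ge-2E_{m'} .$$
It remains to prove that $E_{m'}\le0$.

Let $G=1/(1-z+\beta\nu_\delta)$, which agrees with $Q^*$ through degree $m'$. Define
$$w=\frac1{(1-z)G}-\frac1{(1-z)Q}=1+\frac{\beta\nu_\delta}{1-z}-U .$$
Then $w_0=0$, $w_s=-u_s\le0$ for $1\le s\le d$, and $w_s=\beta-u_s\ge0$ for $d+2\le s\le m'$. Also,
$$\frac{Q-G}{(1-z)^2}=w\cdot\frac{GQ}{1-z}.$$
With $\mathcal K=Q^*Q/(1-z)$, it follows that
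$$E_t=\sum_{s=1}^tw_s\mathcal K_{t-s}\qquad\text{for }t\le m'.$$

The coefficients of $Q/(1-z)$ are positive and concave, because $q$ is nonincreasing. They are therefore log-concave, whatever the competing policy is. The convolution of two nonnegative log-concave sequences without internal zeros is log-concave [15]. By Lemma 1(a), $\mathcal K$ is log-concave. Hence
$$c_s=1-\frac{\mathcal K_{m'-s-1}}{\mathcal K_{m'-s}},\qquad1\le s\le m',$$
is nondecreasing in $s$, where $\mathcal K_{-1}=0$. It is also positive, since $\mathcal K_t-\mathcal K_{t-1}\ge q_t^*>0$ for $t\le m'$.

Let $j=\min\{d+1,m'\}$. The signs of $w$ give $w_s(c_s-c_j)\ge0$ for $1\le s\le m'$. Therefore
$$c_jE_{m'}\le\sum_{s=1}^{m'}w_s\mathcal K_{m'-s}\,c_s=E_{m'}-E_{m'-1}=\Delta_{m'}\le0 .\qquad∎$$

**Lemma 3.** *In the regime of Theorem 2, fix $\zeta\in(0,1/5)$ and an integer $R\ge2$. Let $v=\Theta(\ln N/N)$, $k=\lceil\tau\sqrt{12v}\rceil$ and $\gamma=2\pi^2(1-\zeta)v/\tau$. For $|\mu/\tau-1|\le3/N$, let $X_0$ be the sum of a uniform variable on $k$ consecutive integers and an independent Bernoulli variable, chosen so that $\mathbb E[X_0]=\mu$.*

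*For large $N$, $X_0$ takes values in $\{1,\dots,L\}$ with $L=\lfloor2\tau\rfloor$, and $\operatorname{Var}[X_0]=(1+o(1))v\tau^2$. Uniformly in $\mu$ and $t>L$, its selection probabilities $u_t^0$ satisfy*
$$|u^0_t-1/\mu|=O(r)\big(e^{-\gamma t}\ln N+N^2e^{-R\gamma t}\big).$$

*Proof.* The claims on the support and variance hold because $k\to\infty$ and $k=o(\tau)$. Write $s=x+i\lambda$ with $0\le x\le R\gamma$ and $|\lambda|\le\pi$, and let $\phi(s)=\mathbb E[e^{sX_0}]$. Since $|X_0-\mu|\le k$,
$$\phi(s)=e^{s\mu}\big(1+O(v|s\mu|^2)\big)\qquad\text{when }|s\mu|=O(1). \tag{5}$$

Let $D(\lambda)=\sin(k\lambda/2)/(k\sin(\lambda/2))$. Then $|\phi(s)|\le e^{x\mu}(|D(\lambda)|+O(xk))$, and $xk=o(v)$. The function $D$ decreases from $1$ to $0$ on $[0,2\pi/k]$, and $|D|\le1/2$ on $[2\pi/k,\pi]$. For each fixed $A>0$, expanding $D(A/\mu)$ gives
$$|\phi(s)|\le1+x\mu-A^2v/2+o(v)\qquad\text{when }|\lambda|\mu\ge A. \tag{6}$$

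These estimates give three bounds:

- If $x\le\gamma$ and $|\lambda|\mu\le2\pi(1-\zeta/4)$, then $|1-\phi|=\Omega(|s\mu|)$ by (5).
- If $x\le\gamma$ and $|\lambda|\mu\ge2\pi(1-\zeta/4)$, then $|1-\phi|=\Omega(v)$ by (6).
- If $x\le R\gamma$ and $|\lambda|\mu\ge(2R+1)\pi$, then $|1-\phi|=\Omega(v)$ by (6).

Let $\varphi_0(z)=\mathbb E[z^{X_0}]$. For $t>L$, $u_t^0$ is the coefficient of $z^t$ in $\varphi_0^2/(1-\varphi_0)$. In Cauchy's formula, put $z=e^s$. Move the contour to $x=\gamma$ where $|\lambda|\mu\le(2R+1)\pi$, and to $x=R\gamma$ elsewhere. By the three bounds, the only pole crossed is $z=1$, which contributes $1/\mu$. Thus
$$|u_t^0-1/\mu|\le\frac1{2\pi}\int\frac{|\phi|^2}{|1-\phi|}\,e^{-xt}\,|ds| .$$

On the part $x=\gamma$, the first two bounds and (5) give $|1-\phi|=\Omega(v+\operatorname{dist}(\lambda\mu,2\pi\mathbb Z))$. This part contributes $O(re^{-\gamma t}\ln N)$. On the two connecting segments $\phi=-1+o(1)$, and they contribute $O(\gamma e^{-\gamma t})$. On the part $x=R\gamma$, Parseval's identity gives $\int|\phi|^2d\lambda=O(1/k)$. This part contributes $O(e^{-R\gamma t}/(vk))=O(rN^2e^{-R\gamma t})$. ∎

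### Proof of Theorem 1

Let $B>m$. The mean of the paced policy $(\beta,\delta)$ equals $1/\beta<\tau$ at $\delta=0$ and always exceeds $\delta$. By Lemma 1(d), it equals $\tau$ for some $\delta<\tau$. Lemma 1(c) then gives $m'<\infty$. Feasibility, monotonicity and optimality follow from Lemmas 1(b), 1(a) and 2.

Now let $B=m$. Take budgets $B_j\downarrow m$ with optimal rest times $\delta_j<\tau$, and pass to a subsequence with $\delta_j\to\delta_\infty$. By Lemma 1(d), the paced policy $(r,\delta_\infty)$ has mean $\tau$ and variance $\lim_j V(B_j)\le V(m)$. It is feasible by Lemma 1(b), so it is optimal.

Let $P_\delta=1-z+r\nu_\delta$. By Lemma 1(c), the paced policy $(r,\delta)$ has mean $\tau$ if and only if $m'=\infty$. This in turn holds if and only if $P_\delta$ has a positive zero:

- If $m'=\infty$, then $1/P_\delta$ has positive coefficients and a finite radius of convergence. By Pringsheim's theorem that radius is a singularity, and hence a zero of $P_\delta$.
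- If $P_\delta(z_0)=0$ with $z_0>0$, then $z_0>1$. Induction in (4) gives $p_a^*\le r\nu_\delta(z_0)/z_0=1-1/z_0$ for all $a$, so $m'=\infty$.

For these $\delta$ we have $Q^*=1/P_\delta$, and (1) gives $\operatorname{Var}[X^*]=\tau(\tau-1)-2\tau\delta$. Optimality therefore forces $\delta_\infty$ to be the largest of them, so $\delta_\infty=\delta^*$.

Finally, $P_\delta(1)>0$, and $P_\delta(z)$ increases with $\delta$ for $z>1$. So a positive zero exists exactly for $\delta\in[0,\delta^*]$. For an integer $d\ge1$, it exists if and only if
$$\tau\ge\min_{z>1}\frac{z^{d+1}}{z-1}=\frac{(d+1)^{d+1}}{d^d}.$$
The right side lies strictly between $ed$ and $e(d+1)$. Hence $e\lfloor\delta^*\rfloor<\tau<e(\lfloor\delta^*\rfloor+2)$, which gives $|\delta^*-\tau/e|<2$. ∎

### Proof of Theorem 2

Write $\bar\alpha=\min\{\alpha,2\}$ and fix $\zeta\in(0,1/5)$. Implied constants may depend on $\alpha$ and $\zeta$, and $N$ is large. We prove the lower bound under the one-sided constraint and the upper bound under (3).

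**Lower bound.** Let $v=\operatorname{Var}[X]/\tau^2$. We may assume that $v\le\ln N/N$. For a finitely supported function $h$ on $\{0,1,\dots\}$, put $\mathcal Lh(t)=h(t)-\mathbb E[h(t+X)]$. The renewal equation gives
$$\sum_{t\ge0}u_t\,\mathcal Lh(t)=h(0). \tag{7}$$
By Chebyshev's inequality, $q_j\ge1/2$ for $j\le\tau/2$. Since $\sum_{s\le t}u_sq_{t-s}=1$ for every $t$, it follows that
$$\sum_{t\le2T}u_t=O(N). \tag{8}$$

*Step 1: the load is close to $m$ on average.* Choose a smooth function $H_0$ that equals $1$ on $(-\infty,1+\zeta]$, equals $0$ on $[2,\infty)$, and has negative derivative in between. Let $h(t)=H_0(t/T)$ and $g_t=h(t)-h(t+\tau)\ge0$. By Taylor's theorem, $\mathcal Lh(t)=g_t+O(v/N^2)$. Both $\mathcal Lh(t)$ and $g_t$ vanish for $t\ge2T$. Moreover,
$$r\sum_{t\ge0}\mathcal Lh(t)=r\,\mathbb E\sum_{0\le t<X}h(t)=1+O(v/N),$$
because $\mathbb E[X-T]_+\le v\tau^2/(T-\tau)$. With (7) and (8), this gives $\sum_t(u_t-r)g_t=O(v/N)$.

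The sequence $g$ is supported on $t\ge T$, where $u_t-r\le\varepsilon r$. Hence $\sum_t|u_t-r|g_t=O(\varepsilon+v/N)$. On $\mathcal I=[(1+2\zeta)T,(1+4\zeta)T]$ we have $g_t=\Omega(1/N)$, so
$$\sum_{t\in\mathcal I}|u_t-r|=O(N\varepsilon+v). \tag{9}$$

*Step 2: an oscillation of period $\tau$ persists.* Let
$$\lambda=2\pi/\tau,\qquad \xi=X-\tau,\qquad \psi_0=\mathbb E[e^{i\lambda\xi}],\qquad \psi_1=\mathbb E[\xi e^{i\lambda\xi}].$$
Since $\mathbb E[\xi]=0$, we have $|\psi_0-1|\le2\pi^2v$ and $|\psi_1|\le2\pi v\tau$. There is a complex number $\kappa$ with
$$e^{\kappa\tau}(\psi_0+\kappa\psi_1)=1,\qquad|\kappa|\tau\le2\pi^2(1+\zeta)v. \tag{10}$$
For $v=0$, take $\kappa=0$. Otherwise, on the circle $|\kappa|\tau=2\pi^2(1+\zeta)v$ we have $|e^{-\kappa\tau}-1|>|\psi_0-1+\kappa\psi_1|$, and Rouché's theorem applies.

Choose a smooth function $H_1$ that equals $1$ on $(-\infty,1+3\zeta]$ and $0$ on $[1+4\zeta,\infty)$. Put
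$$a(x)=e^{\kappa x}H_1(x/T),\qquad h(t)=e^{i\lambda t}a(t),\qquad\Lambda=e^{|\kappa|(1+4\zeta)T}.$$
Since $|\kappa|T=O(\ln N)$, we have $|a''|=O(\Lambda T^{-2}\ln^2N)$ on $[0,\infty)$. Expanding $a(t+\tau+\xi)$ around $t+\tau$ and using (10) gives
$$\mathcal Lh(t)=e^{i\lambda t}y(t)+O\big(\Lambda vN^{-2}\ln^2N\big)\mathbf 1_{t\le2T},$$
where
$$y(t)=e^{\kappa t}\Big[H_1\Big(\frac tT\Big)-H_1\Big(\frac{t+\tau}T\Big)-\frac{e^{\kappa\tau}\psi_1}{T}H_1'\Big(\frac{t+\tau}T\Big)\Big].$$

The function $y$ is supported in $\mathcal I$. It satisfies $|y|=O(\Lambda/N)$ and $|y''|=O(\Lambda N^{-1}T^{-2}\ln^2N)$. Summing by parts twice, with $|1-e^{i\lambda}|\ge4/\tau$, gives
$$\Big|r\sum_te^{i\lambda t}y(t)\Big|=O(\Lambda N^{-2}\ln^2N).$$
By (9), replacing $r$ by $u_t$ changes this sum by $O(\Lambda(\varepsilon+v/N))$. Equations (7) and (8) now yield
$$1=h(0)=O(\Lambda)\big(\varepsilon+N^{-2}\ln^3N\big).$$
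Thus $\ln\Lambda\ge(\bar\alpha-o(1))\ln N$. By (10), $\ln\Lambda\le2\pi^2(1+\zeta)(1+4\zeta)vN$. Letting $\zeta\downarrow0$ proves the lower bound.

**Upper bound.** Apply Lemma 3 with $R\ge1+2/\bar\alpha$ and
$$\gamma=\frac{(1+\zeta)\bar\alpha\ln N}{(1-3\zeta)T},\qquad v=\frac{\gamma\tau}{2\pi^2(1-\zeta)}=(1+O(\zeta))\frac{\bar\alpha\ln N}{2\pi^2N}.$$
The constant in $O(\zeta)$ is absolute. Let $\varphi_0,Q_0,U_0$ be the generating functions of $X_0$, and let $e_t=u_t^0-1/\mu$. Then
$$|e_t|=O(re^{-\gamma t}\ln N)=o(rN^{-\bar\alpha})\qquad\text{for }t\ge(1-3\zeta)T. \tag{11}$$
If $\alpha\le2$, the policy $X_0$ with $\mu=\tau$ satisfies (3) and has variance $(1+o(1))v\tau^2$. For $\alpha>2$, we modify it to make the load exactly constant from round $T$ on. Put
$$b=\frac1{N^2T}=\frac r{N^3},\qquad\rho=1-\frac1T .$$

*Step 1: cancelling the oscillation.* Let $y_t=e_t+b\sum_{s\ge t}e_s$. The coefficient of $z^t$ in $\big(1-\frac{bz}{1-z}\big)U_0$ is $C_0-bt/\mu+y_t$, where $C_0=1/\mu-b\sum_{s\ge0}e_s$. By (11), $|y_t|=o(bN)$ for $t\ge(1-3\zeta)T$.

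Let $\chi_t=\chi(t/T)$, where $\chi$ is smooth, equals $0$ on $(-\infty,1-2\zeta]$, and equals $1$ on $[1-\zeta,\infty)$. Define
$$\tilde U_t=C_0-\frac{b\min\{t,T\}}\mu+(1-\chi_t)y_t .$$
Then $\tilde U_0=1$, and $\tilde U_t$ is constant for $t\ge T$. So $P=(1-z)\tilde U$ is a polynomial of degree at most $T$. Set
$$W=1-Q_0P=1-(1-\varphi_0)\tilde U .$$
Direct substitution gives $W=W^{(1)}+W^{(2)}$, with
$$W^{(1)}=\frac{bz}{1-z}-\frac{bz^{T+1}Q_0}{\mu(1-z)},\qquad W^{(2)}=(1-\varphi_0)\sum_t\chi_ty_tz^t .$$
The coefficients of $W^{(1)}$ equal $b$ for $1\le t\le T$. They then decrease, and vanish from $T+L$ on.

Let $f_j=P(X_0=j)$. For $t\ge L$, the sequence $e$ satisfies $e_t=\sum_jf_je_{t-j}$, and so does $y$. Hence
$$W^{(2)}_t=\sum_jf_j(\chi_t-\chi_{t-j})y_{t-j}=o(b),$$
and $W^{(2)}$ is supported in $[(1-2\zeta)T,(1-\zeta)T+L]$. It follows that $W$ is a polynomial with $W_0=0$, $0\le W_t\le2b$ and $W(1)\le4/N^2$.

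Multiplication by $1-\varphi_0$ maps the sequence $ty_t$ to $\sum_jjf_jy_{t-j}$ for $t\ge L$. A second multiplication maps this to zero for $t\ge2L$. So $(1-\varphi_0)^2$ annihilates the product of $y$ with any affine function, for $t\ge2L$. Subtracting from $\chi$ its tangent at $t$, we obtain
$$\big((1-\varphi_0)W^{(2)}\big)_t=O(L^2/T^2)\cdot o(bN)=o(b/N). \tag{12}$$

*Step 2: obtaining a policy.* Let $\tilde Q=1/P=Q_0/(1-W)$. Its coefficients $\tilde q_t$ are nonnegative and summable, and $\tilde q_0=1$. We claim that $\tilde q_{t-1}\ge\rho\tilde q_t$ for all $t\ge1$. We use the identity
$$(z-\rho)\tilde Q=\big((1-b)z-\rho\big)Q_0+\frac J{1-W},\qquad J=Q_0\cdot\Big[\big((1-b)z-\rho\big)W+bz\Big].$$
The first term has nonnegative coefficients in degrees $t\ge1$, because $1-b\ge\rho$ and the coefficients of $Q_0$ are nonincreasing. So it suffices to prove that $J\ge0$.

With $W^{(1)}$ in place of $W$, the bracket has nonnegative coefficients, and those in degrees $1,\dots,T$ are at least $b/(2T)$. This part of $J$ is therefore nonnegative, and is at least $\mu b/(2T)=\Omega(b/N)$ in degrees $L,\dots,T$. The rest of $J$ is
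$$-(1-\varphi_0)W^{(2)}+Q_0\cdot(1/T-bz)\,W^{(2)} .$$
It is supported in $[L,T]$. By (12) and $W_t^{(2)}=o(b)$, its coefficients are $o(b/N)$. Thus $J\ge0$.

Consequently $q_t=\rho^t\tilde q_t$ is nonincreasing and defines a policy, with $Q(z)=1/P(\rho z)$. By (1), $U(z)=P(\rho z)/(1-z)$. Hence
$$u_t=P(\rho)=1/\mathbb E[X]\qquad\text{for every }t\ge T .$$

*Step 3: mean and variance.* The mean $\mathbb E[X]=Q_0(\rho)/(1-W(\rho))$ lies between $(1-2/N)\mu$ and $(1+5/N^2)\mu$. It is continuous in $\mu$, because the law of $X_0$ is continuous in $\mu$ and the series defining $y_t$ converge uniformly. So some $\mu$ with $|\mu/\tau-1|\le3/N$ gives $\mathbb E[X]=\tau$. For this $\mu$,
$$\frac{Q'(1)}{\tau}=\frac{\rho Q_0'(\rho)}{Q_0(\rho)}+\frac{\rho W'(\rho)}{1-W(\rho)}=\frac{Q_0'(1)}\mu+O(\tau/N),$$
since $\rho^L\ge1-2/N$ and $W'(\rho)=O(bT^2)=O(\tau/N)$. By (1),
$$\operatorname{Var}[X]=\operatorname{Var}[X_0]+O(\tau^2/N)=(1+o(1))v\tau^2 .$$
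Letting $\zeta\downarrow0$ completes the proof. ∎

### Proof of Theorem 3

Let $\bar\eta_t=1-(1-\eta_t)^K$, and let $Y_t=\sum_i\omega_i(\theta_i^*-\theta^*)$ with the weights of round $t$. Then
$$\theta^t-\theta^*=(1-\bar\eta_t)(\theta^{t-1}-\theta^*)+\bar\eta_tY_t .$$
Hence $\theta^T-\theta^*=a_0(\theta^0-\theta^*)+\sum_{t=1}^Ta_tY_t$, where the $a_t$ are deterministic, nonnegative, and sum to one. By symmetry, $\mathbb E[Y_t]=0$. The variance formula for sampling without replacement gives $\frac12\mathbb E\|Y_t\|^2=\Gamma\Phi_0$, where
$$\Phi_0=\frac1{n-1}\,\mathbb E\Big[\frac n{\max\{|S|,1\}}-1\Big].$$
Since $|S|$ is $\mathrm{Binomial}(n,r)$, the value $\Phi_0$ is the same for all policies.

Fix rounds $s<t$, with weights $\omega$ and $\omega'$, and put $u=u_{t-s}$. A polled client contributes an independent term of mean zero. In computing $\mathbb E\langle Y_s,Y_t\rangle$, we may therefore give empty rounds zero weights. Because $\sum_i(\theta_i^*-\theta^*)=0$,
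$$\tfrac12\mathbb E\langle Y_s,Y_t\rangle=n\Gamma\big(\mathbb E[\omega_1\omega_1']-\mathbb E[\omega_1\omega_2']\big).$$
Let $g(x,y)$ be the joint generating function of one client's two selection indicators. Using $1/(1+j)=\int_0^1x^jdx$ and the independence of the clients,
$$\mathbb E[\omega_1\omega_1']=\iint_{[0,1]^2} g_{xy}\,g^{n-1},\qquad\mathbb E[\omega_1\omega_2']=\iint_{[0,1]^2} g_xg_y\,g^{n-2}.$$
Here $g(1-x,1-y)=1-rx-ry+ruxy$, so $gg_{xy}-g_xg_y=r(u-r)$. Thus $\frac12\mathbb E\langle Y_s,Y_t\rangle=\Gamma\Phi(u_{t-s})$, and
$$\mathcal E_T-\mathcal E_T^{\rm rnd}=2\Gamma\sum_{1\le s<t\le T}a_sa_t\,\Phi(u_{t-s}). \tag{13}$$

The function $\Phi$ is continuous, negative on $[0,r)$, zero at $r$, and strictly increasing on $[r,1]$. Also $u_{\max}\ge r$, because the long-run average of $u_t$ is $r$. Since $2\sum_{s<t}a_sa_t\le1$, equation (13) gives the upper bound on $\mathcal R$. For the lower bound, take $\bar\eta_1=1$, $\bar\eta_{j+1}=1/2$, and all other rates zero. Then (13) equals $\frac12\Gamma\Phi(u_j)$, and we take the supremum over $j$.

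Now suppose that $u_t\le r$ for all $t\ge1$. By (1),
$$\sum_{t\ge0}(u_t-r)z^t=\frac{\tau-Q(z)}{\tau(1-z)Q(z)} .$$
As $z\uparrow1$, the right side tends to $Q'(1)/\tau^2$, while the left side stays at most $1-r$. Hence the variance is finite, and
$$\sum_{t\ge1}(r-u_t)=\frac{\tau(\tau-1)-\operatorname{Var}[X]}{2\tau^2}. \tag{14}$$
For $\bar\eta_t=1/t$ we have $a_0=0$ and $a_t=1/T$. So $\mathcal E^{\rm rnd}_T=\Gamma\Phi_0/T$, and (13) gives
$$\lim_{T\to\infty}\frac{\mathcal E_T}{\mathcal E_T^{\rm rnd}}=1+\frac2{\Phi_0}\sum_{j\ge1}\Phi(u_j).$$

Let $m\to\infty$ with $\tau$ fixed. Binomial concentration gives $m\Phi_0\to1-r$. In $I(u)$, substitute $x=x'/m$ and $y=y'/m$. The integrand tends to $e^{-x'-y'}$, and for $n\ge4$ it is at most $e^{-\max\{x',y'\}/2}$. Thus $m^2I(u)\to1$. The convergence is uniform in $u\in[0,1]$ because $I$ is monotone. With (14), the limit above equals
$$1-(1+o(1))\,\frac{\tau(\tau-1)-\operatorname{Var}[X]}{\tau(\tau-1)}=\frac{\operatorname{Var}[X]}{\tau(\tau-1)}+o(1).\qquad∎$$

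## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] A. Javani and Z. Wang, "Balancing client participation in federated learning using AoI," arXiv:2505.05099, 2025.

[3] A. Javani and Z. Wang, "Load balancing in federated learning," *IEEE Globecom*, 2024, arXiv:2408.00217.

[4] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Age-based scheduling policy for federated learning in mobile edge networks," *ICASSP*, 2020.

[5] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," arXiv:2302.03109, 2023.

[6] Z. Sun et al., "Debiasing federated learning with correlated client participation," arXiv:2410.01209, 2024.

[7] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Networking*, vol. 2, 1994.

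[8] L. Bondesson, "Sampling of a linearly ordered population by selection of units at successive random distances," technical report, Swedish University of Agricultural Sciences, 1986.

[9] Y. Tillé, L. Qualité, and M. Wilhelm, "Sampling designs on finite populations with spreading control parameters," arXiv:1701.02483, 2017.

[10] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[11] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[12] P. Mathieu and C. Temmel, "K-independent percolation on trees," arXiv:1103.1291, 2011.

[13] O. Costin and J. L. Lebowitz, "On the construction of particle distributions with specified single and pair densities," arXiv:cond-mat/0405519, 2004.

[14] A. J. Coale, *The Growth and Structure of Human Populations*. Princeton University Press, 1972.

[15] J. Keilson and H. Gerber, "Some results for discrete unimodality," *J. Amer. Statist. Assoc.*, vol. 66, 1971.
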